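\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\eps{\epsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}

\begin{document}

\title{A short proof of wave generation in oscillator chains\\
with square stimulus and square phase response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fernandez and Mintchev studied a periodically forced unidirectional chain of phase oscillators with square stimulus and square phase response. We give a short, self-contained proof of their theorem. For all parameters and for an interval of periods, there is a traveling wave that attracts all but one initial phase at each successive site. This persists under small changes of the forcing that keep its period and, for weak coupling and a sub-interval of periods, under uniform forcing. In a suitable coordinate, the effect of a pulse is the overlap of two arcs, and the formula for the intersection of two intervals replaces the case analysis of the return map. Two points in the original wording need correction: the exceptional phase depends on the upstream initial phases, and the constraint meant to single out the wave does not always do so.
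\end{abstract}

\section{Introduction}
Feedforward neural networks can turn a periodic input into a regular wave whose shape owes little to that input. A minimal model of this effect is the chain of type-I phase oscillators
\begin{equation}
\frac{d\theta_s}{dt}=1+\eps\Delta(\theta_s)\delta(\theta_{s-1}),\quad s\in\N=\{1,2,\dots\},
\label{CHAIN}
\end{equation}
in which $\theta_0$ is prescribed, $\delta$ is the stimulus emitted by an oscillator, and $\Delta\geq 0$ is the phase response curve.

For smooth $\Delta$ and $\delta$, Mintchev and Young \cite{MY} observed numerically that the chain settles into a traveling wave. Lanford and Mintchev \cite{LM} proved stability along the chain from numerically supported hypotheses on a single forced oscillator. Fernandez and Mintchev \cite{FM} then treated square functions $\Delta$ and $\delta$ without such hypotheses, and obtained existence, global stability and robustness to changes of the forcing. Related questions for excitable cells are studied in \cite{AM}. We know of no other proof of the results of \cite{FM}.

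The argument in \cite{FM} sorts waves into four classes, examines their local stability, and checks through several parameter regimes that stable waves exist. It then decomposes the return map into affine pieces, by cases and subcases. Finally it moves down the chain by means of continuous dependence on the forcing, perturbed expansion estimates and nested intervals.

The proof given here rests on two observations. First, in the coordinate that makes a stimulated oscillator rotate uniformly, the phase gained during a pulse is proportional to the overlap of two arcs. Two inequalities then give the phase portrait on the whole circle, for all parameters at once (Lemma \ref{SIGN}). Second, if an oscillator is sampled when its own incoming pulses begin, then all return maps, at all sites, are given by one formula. Stability at the first site, stability downstream and robustness become a single statement (Proposition \ref{STEP}). In addition, the intermediate value theorem takes the place of the discussion of parameter regimes.

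Several ingredients are borrowed. The wave shape, the inequalities that define the admissible forcing signals, and the use of expansion to isolate the exceptional trajectory come from \cite{FM}. The induction along the chain comes from \cite{FM,LM}. Sampling at pulse times is customary for pulse-coupled systems \cite{AM,MS}, the change of coordinate is ordinary separation of variables, and the convergence step is an elementary one-dimensional instance of the theory of asymptotically autonomous systems \cite{MST}. No result from these papers is used in the proofs.

Section \ref{S-DEF} sets up the problem and states the results. Existence is proved in section \ref{S-EXIST}, stability in section \ref{S-STAB}, and generation by other forcing signals in section \ref{S-GENER}. Section \ref{S-CONCL} shows that the two corrections mentioned in the abstract are necessary.

\section{Setting, basic properties, and main results}\label{S-DEF}
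Fix $\eps>0$ and $a_0,a_1\in(0,1)$. In \eqref{CHAIN}, let $\delta$ and $\Delta$ be the indicator functions of $[0,a_0]+\Z$ and $[0,a_1]+\Z$ respectively. Phases are lifted from $\T=\R/\Z$ to $\R$, and $\vartheta_s=\theta_s(0)$ denotes the initial phase. Solutions are continuous and satisfy the equation outside a locally finite set of times. We write $|\cdot|$ for the length of a set, and
\[
\lambda=1+\eps,\qquad L=\frac{a_1}{\lambda},\qquad b=1-a_1.
\]
Thus a stimulated oscillator takes time $L$ to cross $[0,a_1]$ and time $b$ to cross $[a_1,1]$.

As in \cite{FM}, $\theta_0$ is a {\bf forcing signal} of some period $\tau>0$. This means a Lipschitz function $g:\R\to\R$ with slope at least 1 such that $g(0)=0$ and $g(t+\tau)=g(t)+1$. We set $d_g=g^{-1}(a_0)\in(0,\tau)$.

\subsection{Basic properties}
Call {\bf input} any continuous function $\phi:\R^+\to\R$ that increases with slope at least 1. Its {\bf pulses} are the time intervals on which $\delta(\phi)=1$. A {\bf response} to $\phi$ is a solution of $\theta'=1+\eps\Delta(\theta)\delta(\phi)$. Introduce the coordinate
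\[
H(x)=\int_0^x\frac{dy}{1+\eps\Delta(y)}.
\]
We have $H(x)=x$ on $[-b,0]$, $H(x)=x/\lambda$ on $[0,a_1]$, and $H(x+1)=H(x)+L+b$.

The equation says that $H(\theta)$ grows at unit rate during pulses and that $\theta$ grows at unit rate between them. Hence there is a unique response for each initial phase, and $\theta(0)\mapsto\theta(t)$ is an increasing homeomorphism of $\R$ that commutes with integer translations. A response is again an input, so this solves the whole chain.

Suppose that a pulse of duration $d$ begins at time $p$, with $\theta(p)=x$. The time spent at speed $\lambda$ during this pulse is the overlap
\[
G(x,d)=\Bigl|\,[H(x),H(x)+d]\cap\bigl([0,L]+(L+b)\Z\bigr)\Bigr|.
\]
This function is Lipschitz, and 1-periodic in $x$. Until the next pulse begins, we have
\begin{equation}
\theta(p+t)=x+t+\eps\, G(x,\min\{t,d\}).
\label{FLOW}
\end{equation}

\subsection{Main results}
A forcing signal $f$ of period $\tau$ and a shift $\gamma\in(0,\tau)$ form a {\bf traveling wave} (TW) if $\theta_s(t)=f(t+\gamma s)$, $s\geq0$, solves \eqref{CHAIN}. Equivalently, $f(\cdot+\gamma)$ is a response to $f$. The waves considered in \cite{FM} obey the constraint
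\begin{itemize}
\item[(C)] within $(0,\tau)$, the slope of $f$ is $\lambda$ on one interval $(\gamma,\gamma+\sigma)$, with $\sigma>0$, and is 1 elsewhere.
\end{itemize}
We denote such a signal by $f_{\gamma,\sigma}$. Its period is $1-\eps\sigma$, and its fast piece ends at the phase $\gamma+\lambda\sigma\leq1$.

The relevant waves are those whose fast piece ends at the phase $a_1$. So from now on, for $1-\eps L<\tau<1$, we put
\begin{equation}
\sigma=\frac{1-\tau}{\eps}\in(0,L),\qquad \alpha=a_1-\lambda\sigma,\qquad f=f_{\alpha,\sigma}.
\label{WAVE}
\end{equation}
Let $U_\tau$ be the set of forcing signals $g$ of period $\tau$ such that
\begin{equation}
\sigma<d_g<\sigma+b,\qquad\text{that is,}\qquad g(\sigma)<a_0<g(\sigma+b).
\label{WINDOW}
\end{equation}
Let $I'$ be the set of $\tau\in(1-\eps L,1)$ for which $f\in U_\tau$. The number $\kappa=\frac{\eps}{\lambda}\min\{a_0,a_1-a_0\}$ matters only for uniqueness.

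\begin{Thm}
(Existence.) For all $\eps,a_0,a_1$, the set $I'$ is a non-empty open interval. For $\tau\in I'$, the pair $(f,\alpha)$ is a TW that satisfies {\rm (C)}.

(Uniqueness.) Among the TW of period $\tau\in I'$ that satisfy {\rm (C)}, it is the only one whose fast piece ends at the phase $a_1$. It is the only one altogether iff $\lambda\sigma\leq a_0$.

Moreover, there is always a non-empty interval $I$ of periods for which exactly one TW satisfies {\rm (C)}. It can be chosen of positive length if $\kappa\neq b$, and it can be chosen inside $I'$ iff $\kappa<b$.
\label{T-EXIST}
\end{Thm}

We say that a TW $(f,\alpha)$ {\bf globally attracts} the chain forced by $g$ if the following holds for every $s\in\N$. Whenever $\vartheta_1,\dots,\vartheta_{s-1}$ are such that
\begin{equation}
\lim_{t\to+\infty}\theta_r(t)-f(t+\alpha r)=0\pmod 1
\label{CONV}
\end{equation}
for $1\leq r<s$, the limit \eqref{CONV} also holds for $r=s$, for all $\vartheta_s\in\T$ except exactly one value $\vartheta_{\text{unst},s}$. In particular, \eqref{CONV} holds at the first $s$ sites as soon as $\vartheta_r\neq\vartheta_{\text{unst},r}$ for $r\leq s$. When this property holds with $g=f$, the wave is {\bf globally asymptotically stable}.

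\begin{Thm}
For every $\tau\in I'$, the TW $(f,\alpha)$ is globally asymptotically stable. No TW outside this family both satisfies {\rm (C)} and is globally asymptotically stable.
\label{T-STAB}
\end{Thm}

\begin{Thm}
For every $\tau\in I'$, the set $U_\tau$ is a neighborhood of $f$ among forcing signals of period $\tau$, for the uniform topology and hence for the $C^1$ topology. For every $g\in U_\tau$, the TW $(f,\alpha)$ globally attracts the chain forced by $g$.

Assume moreover that $\eps(a_0+a_1-1)<1-\max\{a_0,a_1\}$, which holds for all small $\eps$. Then the inequalities
\begin{equation}
\max\{0,a_0-b\}<\sigma<\frac{\min\{a_0,a_1\}}{\lambda}
\label{ALL}
\end{equation}
define a non-empty interval of periods $I''\subset I'$. For $\tau\in I''$, the set $U_\tau$ contains every forcing signal of period $\tau$, and in particular the uniform one $g(t)=t/\tau$.
\label{T-GENER}
\end{Thm}

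These statements correspond to Theorems 2.1--2.3 of \cite{FM}, whose arXiv version we follow. The second part of Theorem \ref{T-STAB} shows that no stable wave has been lost. The wording departs from \cite{FM} on two points, and on both it agrees with what the proofs there establish.
\begin{itemize}
\item The value $\vartheta_{\text{unst},s}$ may depend on $\vartheta_1,\dots,\vartheta_{s-1}$, as in \cite[Proposition 4.4 and Corollary 4.5]{FM}.
\item When several waves of one period satisfy (C), the stable one is the one whose fast piece ends at $a_1$, as in \cite[Lemma 4.1]{FM}.
\end{itemize}

\section{Existence of traveling waves}\label{S-EXIST}
We substitute the candidate shapes into the equation. The forcing is left free, for later use.

\begin{Lem}
Let $g$ be a forcing signal of period $\tau=1-\eps\sigma$. Then $f_{\gamma,\sigma}(\cdot+\gamma)$ is a response to $g$ iff
\[
\text{\rm (A)}\quad \gamma+\lambda\sigma=a_1\ \text{ and }\ \sigma\leq d_g\leq\sigma+b,
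\qquad\text{or}\qquad
\text{\rm (B)}\quad \gamma+\lambda\sigma<a_1\ \text{ and }\ d_g=\sigma.
\]
\label{RESP}
\end{Lem}
\begin{proof}
By periodicity it suffices to consider $[0,\tau)$, where the pulse is $[0,d_g]$. During $(0,\sigma)$, the candidate rises with slope $\lambda$ from $\gamma$ to $\gamma+\lambda\sigma\leq1$. This agrees with the equation iff $\sigma\leq d_g$ and $\gamma+\lambda\sigma\leq a_1$. Afterwards its slope is 1, which agrees with the equation iff $\Delta$ vanishes along it during $(\sigma,d_g)$. That happens iff either $d_g=\sigma$, or the phase at time $\sigma$ is $a_1$ and $d_g-\sigma\leq b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-EXIST}]
{\em Existence.} The signal $f$ has speed $\lambda$ while it crosses $[\alpha,a_1]$, and speed 1 in the rest of $[0,1]$. Therefore
\[
h(\sigma):=d_f-\sigma=a_0-\sigma-\frac{\eps}{\lambda}\,\bigl|[0,a_0]\cap[a_1-\lambda\sigma,a_1]\bigr|.
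\]
The right side is continuous and strictly decreasing on $[0,L]$, with $h(0)=a_0>0$ and $h(L)\leq\max\{0,a_0-a_1\}<b$. So the condition $0<h(\sigma)<b$, which defines $I'$, holds on a non-empty open sub-interval of $(0,L)$. There, case (A) of Lemma \ref{RESP} with $g=f$ shows that $(f,\alpha)$ is a TW.

\smallskip
{\em Uniqueness.} Apply Lemma \ref{RESP} with $g=f_{\gamma,\sigma}$, for a given $\sigma\in(0,L)$. Case (A) yields only $(f,\alpha)$, and does so iff $0\leq h(\sigma)\leq b$. Case (B) reads
\[
0<\gamma<\alpha\quad\text{and}\quad \sigma+\eps\max\{0,\sigma-\gamma\}=a_0 .
\]
The left side of this equation is smaller than $\lambda\sigma$, so there is no solution if $\lambda\sigma\leq a_0$. It tends to $\lambda\sigma$ as $\gamma\to0$ and, when $\tau\in I'$, it equals $f(\sigma)<a_0$ at $\gamma=\alpha$. So there is a solution if $\tau\in I'$ and $\lambda\sigma>a_0$. This proves the assertions about periods in $I'$.

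It remains to choose $I$. If $a_0\geq a_1$, then $\kappa<b$ and $\lambda\sigma<a_0$, and we take $I=I'$. Otherwise $\sigma_0=a_0/\lambda$ lies in $(0,L)$, and $h(\sigma_0)=\kappa>0$.
\begin{itemize}
\item If $\kappa<b$, then $1-\eps\sigma_0\in I'$. Take the periods in $I'$ with $\sigma\leq\sigma_0$.
\item If $\kappa=b$, take $\sigma=\sigma_0$, for which only (A) occurs.
\item If $\kappa>b$, take the $\sigma$ slightly above $\sigma_0$. Then (A) fails, and (B) has the single solution $\gamma=(\lambda\sigma-a_0)/\eps$.
\end{itemize}
In the last two cases $h\geq b$ on $(0,\sigma_0]$, so $\lambda\sigma>a_0$ throughout $I'$ and $I$ cannot meet $I'$.
\end{proof}

\section{Stability analysis}\label{S-STAB}
To complete a turn in time $\tau=1-\eps\sigma$, an oscillator must spend time $\sigma$ at speed $\lambda$. We first find the phases for which a pulse provides more, or less, than this. We then pass from one site to the next.

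\subsection{Effect of a single pulse}
\begin{Lem}
Let $0<\sigma<L$ and $\sigma<d<\sigma+b$, and put $\beta=\sigma-d\in(-b,0)$. Then
\[
G(x,d)>\sigma\ \text{ for }\ \beta<x<\alpha,\qquad G(x,d)<\sigma\ \text{ for }\ \alpha<x<\beta+1.
\]
\label{SIGN}
\end{Lem}
\begin{proof}
Put $y=H(x)$, and note that $H(\beta)=\sigma-d$ and $H(\alpha)=L-\sigma$. In the first range we have $\sigma-d<y<L-\sigma$, so
\[
G(x,d)\geq\bigl|[y,y+d]\cap[0,L]\bigr|=\min\{d,\ L,\ y+d,\ L-y\}>\sigma.
\]
In the second we have $L-\sigma<y<L+b+\sigma-d$, so
\[
d-G(x,d)\geq\bigl|[y,y+d]\cap[L,L+b]\bigr|=\min\{d,\ b,\ y+d-L,\ L+b-y\}>d-\sigma.\qedhere
\]
\end{proof}

\subsection{Transmission from one site to the next}
\begin{Pro}
Let $\tau\in I'$, $g\in U_\tau$ and $c\in\R$. Let $\phi$ be an input such that $\phi(t)-g(t+c)\to0\pmod 1$ as $t\to+\infty$. Then, for all initial phases in $\T$ except exactly one, the response $\theta$ to $\phi$ satisfies
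\[
\theta(t)-f(t+c+\alpha)\to0\pmod 1.
\]
\label{STEP}
\end{Pro}
\begin{proof}
After subtracting an integer from $\phi$, we may assume that $\phi(t)-g(t+c)\to0$. For large $n$, let $[p_n,p_n+d_n]$ be the pulse during which $\phi\in[n,n+a_0]$. Since $g^{-1}$ is 1-Lipschitz, we have $n\tau-p_n\to c$ and $d_n\to d:=d_g$. By \eqref{FLOW}, the phases $x_n=\theta(p_n)-n$ obey
\begin{equation}
x_{n+1}=F_n(x_n),\qquad F_n(x)=x+\eps G(x,d_n)+p_{n+1}-p_n-1.
\label{REC}
\end{equation}
The maps $F_n$ are increasing, commute with integer translations, and converge uniformly to
\[
F(x)=x+\eps\bigl(G(x,d)-\sigma\bigr).
\]
By Lemma \ref{SIGN}, $F(x)-x$ is positive on $(\beta,\alpha)+\Z$ and negative on $(\alpha-1,\beta)+\Z$.

\smallskip
{\em The sequence $x_n$ converges to a point of $\{\alpha,\beta\}+\Z$.} If $F(z)>z$, then $F_n(z)>z$ for all large $n$, and these $F_n$ map every half-line $[z+k,+\infty)$, $k\in\Z$, into itself. If $F(z)<z$, the same holds for the half-lines $(-\infty,z+k]$. Both signs occur, so $x_n$ is bounded. Moreover, if $F(z)\neq z$, then $x_n$ eventually stays on one side of $z$. Such points $z$ are dense, so $\liminf x_n=\limsup x_n$. The limit is a fixed point of $F$.

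\smallskip
{\em At most one initial phase in $\T$ gives a limit in $\beta+\Z$.} Take two such responses, and translate them by integers so that both sequences tend to $\beta$. Since $-b<\beta<0<\beta+d<L$, we have $G(x,d')=x+d'$ for $(x,d')$ near $(\beta,d)$. By \eqref{REC}, the difference of the two sequences is eventually multiplied by $\lambda>1$ at each step. As it tends to 0, it vanishes, and the two responses coincide.

\smallskip
{\em At least one does.} Choose $\alpha-1<z_-<\beta<z_+<\alpha$, and then $N$ such that $F_n(z_-)<z_-$ and $F_n(z_+)>z_+$ for $n\geq N$. Consider the set of $\theta(0)\in\R$ such that $x_n<z_-$ for some $n\geq N$, and the set of those such that $x_n>z_+$ for some $n\geq N$. These sets are open, non-empty and disjoint, so they do not cover $\R$. For a point in neither set, the limit lies in $[z_-,z_+]$ and therefore equals $\beta$.

\smallskip
{\em Return to continuous time.} Let $\psi$ be the response to $g$ with $\psi(0)=\lim x_n$. This point is fixed by $F$, so $\psi(t+\tau)=\psi(t)+1$. Compare \eqref{FLOW} for $\theta$ and for $\psi$. Since $G$, $\theta$ and $\psi$ are Lipschitz and $p_{n+1}-p_n\to\tau$, we get, uniformly for $t\in[p_n,p_{n+1}]$,
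\[
\theta(t)=n+\psi(t-p_n)+o(1)=\psi(t+c)+o(1).
\]
If $\psi(0)\in\alpha+\Z$, then $\psi=f(\cdot+\alpha)\pmod 1$ by case (A) of Lemma \ref{RESP}, which gives the desired limit. If $\psi(0)\in\beta+\Z$, these two functions differ by $\beta-\alpha\neq0\pmod 1$ at every multiple of $\tau$, and the limit fails.
\end{proof}

\subsection{Global stability: proof of Theorem \ref{T-STAB}}\label{S-IND}
Let $\tau\in I'$, so that $f\in U_\tau$. If \eqref{CONV} holds at site $s-1$, apply Proposition \ref{STEP} with $\phi=\theta_{s-1}$, $g=f$ and $c=\alpha(s-1)$. It shows that \eqref{CONV} holds at site $s$ for all $\vartheta_s$ except exactly one. When $\theta_0=f$, the limit \eqref{CONV} is trivial at site 0, so the wave is globally asymptotically stable.

Now consider a TW $(f_{\gamma,\sigma},\gamma)$ outside this family, with pulse duration $d$. By Lemma \ref{RESP}, either $d=\sigma$ and $\gamma+\lambda\sigma\leq a_1$, or $d=\sigma+b$ and $\gamma+\lambda\sigma=a_1$. Then $G(x,d)=\sigma$ for all $x\in[0,\gamma]$ in the first case, and for all $x\in[\gamma,a_1]$ in the second. By \eqref{FLOW}, a whole interval of initial phases gives $\tau$-periodic trajectories at site 1, so this wave is not globally asymptotically stable. \qed

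\section{Generation of waves: proof of Theorem \ref{T-GENER}}\label{S-GENER}
The inequalities \eqref{WINDOW} are strict and involve only two values of $g$, so $U_\tau$ is open in the uniform topology. It contains $f$ when $\tau\in I'$. For $g\in U_\tau$, Proposition \ref{STEP} with $\phi=g$ and $c=0$ settles site 1. The step from site $s-1$ to site $s$ is the one in section \ref{S-IND}.

The interval \eqref{ALL} is non-empty iff $\lambda(a_0+a_1-1)<\min\{a_0,a_1\}$, which is the assumption on $\eps$ rearranged. Let $\sigma$ lie in this interval, so that $0<\sigma<L$, and let $g$ be any forcing signal of period $\tau$. Since its slope is at least 1,
\[
g(\sigma)\leq g(\tau)-(\tau-\sigma)=\lambda\sigma<a_0<\sigma+b\leq g(\sigma+b).
\]
Hence $g\in U_\tau$. The choice $g=f$ shows that $\tau\in I'$. \qed

\medskip
For an arbitrary $\tau\in I'$, condition \eqref{WINDOW} says that the uniform forcing lies in $U_\tau$ iff $\sigma<a_0\tau<\sigma+b$. This is the condition used in \cite[section 5]{FM}, so the first part of Theorem \ref{T-GENER} covers these periods too.

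\section{Concluding remarks}\label{S-CONCL}
The proof shows why the chain forgets the shape of its forcing. An oscillator registers only the onset and the duration of each pulse. Within the window \eqref{WINDOW}, the duration moves the repelling phase $\beta$ but not the attracting phase $\alpha$. We close by checking that the two changes of wording cannot be avoided.

\medskip
\noindent{\bf Constraint (C) need not determine the wave.} Take $\eps=1$, $a_0=0.45$, $a_1=0.9$ and $\tau=0.7$, so that $\sigma=0.3$. The shift $\gamma=0.3$ gives a wave of type (A), and $\gamma=0.15$ gives one of type (B). Here $\kappa>b$. By Theorems \ref{T-EXIST} and \ref{T-STAB}, whenever $\kappa\geq b$, every globally stable wave satisfying (C) shares its period with another wave satisfying (C). An interval of stability can therefore be placed inside an interval of uniqueness, as worded in \cite{FM}, exactly when $\kappa<b$. In that case $\{\tau\in I':\lambda\sigma\leq a_0\}$ serves as both, and it contains $I''$.

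\medskip
\noindent{\bf The exceptional phase depends on the upstream phases.} Take $\eps=1$, $a_0=\frac14$, $a_1=\frac34$ and $\tau=\frac78$, so that $\sigma=\frac18$, $\alpha=\frac12$, $d_f=\frac14$ and $\beta=-\frac18$. Force with $f$, and let $\vartheta_1=\frac12+\eta$ with $\eta$ small. Then \eqref{FLOW} gives $\theta_1(n\tau)=n+\frac12+2^{-n}\eta$. So site 2 receives pulses of duration $\frac14$ at the times $p_n=n\tau-\frac12-2^{-n}\eta$, $n\geq1$. Near $\beta$, the recursion \eqref{REC} reads
\[
x_{n+1}=2x_n+\tfrac18+2^{-n-1}\eta,
\]
and its solution that tends to $\beta$ is $x_n=-\frac18-2^{-n}\eta/3$. Thus $\vartheta_{\text{unst},2}=1+x_1-p_1=\frac12+\frac{\eta}{3}$, which varies with $\vartheta_1$.

\end{document}
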